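\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Reg}{\mathfrak{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\rms}[1]{\lVert #1\rVert_{L^2}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator*{\argmin}{argmin}

\title{Short Proofs of Online and Bandit Regret Bounds for\\ Nonstationary Stochastic Saddle-Point Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

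\begin{document}
\maketitle

\begin{abstract}
Roy, Chen, Balasubramanian and Mohapatra gave $\cO(T^{3/4})$ bounds on the static regret of the stochastic extragradient method for strongly-convex and strongly-concave payoffs, under both first-order and zeroth-order feedback. We give a short, self-contained proof of their theorem, based on one recursion for the gradient norm and one summation by parts. It uses no proximal point method, no be-the-leader induction and no stability estimate for saddle points. The hypotheses are weaker, and for three of the four original parameter choices the rate improves to $\cO(T^{1/4}\log T)$. We also give short proofs of the accompanying Frank-Wolfe and dynamic bounds, the latter with some corrections to their statements.
\end{abstract}

\section{Introduction}
In online convex optimization, a learner commits to a point, receives a loss, and is eventually compared with a minimizer chosen in hindsight. In the saddle-point version, the learner commits in round $t$ to a pair $z_t=(x_t,y_t)$ for the game
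\begin{equation}\label{eq:problem}
\min_{x\in\cX}\max_{y\in\cY}\ f_t(x,y):=\E_\xi[F_t(x,y,\xi)],\qquad t=1,\dots,T,
\end{equation}
where $\cX\subseteq\mathbb{R}^{d_X}$ and $\cY\subseteq\mathbb{R}^{d_Y}$ are closed and convex. It may then sample gradients (the online setting) or values (the bandit setting) of $F_1,\dots,F_t$. Static regret compares its total payoff with the value of the game $\sum_t f_t$. Dynamic regret compares each $z_t$ with the saddle point of $f_t$.

Roy, Chen, Balasubramanian and Mohapatra~\cite{RCBM19} bounded these regrets for the extragradient and Frank-Wolfe methods. We take their main theorem to be Theorem~3.1, the static bound for the extragradient method. Its proof follows the \emph{leaders}, that is, the saddle points of the averages $\cJ_t=\frac1t\sum_{i\le t}f_i$. It shows that playing the leaders has small regret, that the leaders move slowly, that the proximal point method tracks them, and that the extragradient method stays close to the proximal point method.

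These four steps can be bypassed. Summation by parts expresses the regret through the terms $t(\cJ_t(z_t)-\cJ_t(z_{t+1}))$. A step of size $\eta$ changes $\cJ_t$ by at most about $\eta\norm{\nabla\cJ_t(z_t)}^2$. Moreover $t\norm{\nabla\cJ_t(z_t)}=\cO(1/\eta)$, since each step shrinks this quantity by a factor $1-\Omega(\eta)$ and each new function adds $\cO(1)$ to it. Apart from noise, the regret is therefore $\cO(\sum_t 1/(\eta t))$.

\subsection{Motivating Examples}\label{sec:example}
\textbf{Regularized Matrix Games:} A basic instance of~\eqref{eq:problem} is
\[
F_t(x,y,\xi)=\tfrac\mu2\norm{x}^2+x^\top M_ty-\tfrac\mu2\norm{y}^2+\ip{c_t+\xi,(x,y)},
\]
with bounded sequences $M_t,c_t$ and centered noise $\xi$ of finite variance. The unconstrained theorems of~\cite{RCBM19} do not cover it, because they require globally Lipschitz payoffs. In fact no strongly convex function on $\mathbb{R}^d$ is Lipschitz, so those hypotheses, read literally, cannot be met. We make no use of this inconsistency. We work under weaker hypotheses, which the example satisfies.

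\subsection{Related Work}
\textbf{Offline Saddle-Point Optimization:} The extragradient method is due to~\cite{Kor76}, and the comparison with the proximal point method used in~\cite{RCBM19} comes from~\cite{MOP19}. Direct analyses of the stochastic method appear in~\cite{GBGL21} and, for biased and zeroth-order oracles, in~\cite{SBD24}. We need only the classical fact that a short gradient step for a strongly monotone Lipschitz map is a contraction. Lemma~\ref{lem:est} is a variant of the Gaussian finite-difference estimates of~\cite{NS17,BG18}. For the Frank-Wolfe method, the coupling condition and the idea of absorbing the coupling into the Frank-Wolfe gap are from~\cite{GJL17}; see~\cite{Hou26} for recent work on general monotone problems. We use the duality gap as a Lyapunov function, as~\cite{HS06} did for best-response dynamics.

\medskip\noindent
\textbf{Online Saddle-Point Optimization:} The be-the-leader and stability lemmas behind~\cite{RCBM19} originate in~\cite{RWX18}, where computing each leader exactly gives regret $\cO(\log T)$. The shortest tracking argument we know is that of~\cite{HSG24}, which extends~\cite{MSJR16} and treats contractive algorithms with exact feedback. Our Theorem~\ref{th:egdyn} is a noisy version of it. To reach static regret by tracking, one would still need both lemmas of~\cite{RWX18}. We use instead the telescoping identity underlying the strong follow-the-regularized-leader lemma of online minimization~\cite{McM17,Ora19}. The summation in Theorem~\ref{th:fwdyn} is also familiar from online minimization; see~\cite{WZS23}. Other performance measures for online games are studied in~\cite{VB26}.

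\subsection{Our Contributions}
Our theorems carry the same numbers as their counterparts in~\cite{RCBM19}.
\begin{enumerate}
\item We prove the main theorem (Theorem~\ref{th:egstat}) for the same algorithm, parameters and oracle counts, under weaker hypotheses and with equal or better rates. The whole proof is in Sections~\ref{sec:est}, \ref{sec:eg} and~\ref{sec:egstat}.
\item We prove the static Frank-Wolfe bound (Theorem~\ref{th:fwstat}) by a similar recursion, with the duality gap in place of the gradient norm.
\item We derive the two dynamic bounds (Theorems~\ref{th:egdyn} and~\ref{th:fwdyn}) from the same one-step lemmas. They carry provisos absent from the printed statements, which we list in Remarks~\ref{rem:egdyn} and~\ref{rem:fwdyn}.
\end{enumerate}
We neither use nor reprove the results of~\cite{RCBM19} on offline optimization and on gradient descent ascent.

\subsection{Preliminaries}
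\textbf{Notations:} We write $z=(x,y)$ and $\cZ=\cX\times\cY$. The norm $\norm{\cdot}$ is Euclidean, and $\rms{Z}=(\E\norm{Z}^2)^{1/2}$. The symbol $X[Y]$ marks a statement made for each of the two blocks. For a function $h$, let $G_h=(\nabla_xh,-\nabla_yh)$, so that $\norm{G_h}=\norm{\nabla h}$. The functions and the starting point $z_1\in\cZ$ are fixed in advance. Constants in $\cO(\cdot)$ depend only on $\mu,\ell,B$ below and, for the Frank-Wolfe method, on the diameter of $\cZ$. The following assumptions hold throughout.

\begin{assumption}[Strong Convexity and Concavity]
On $\cZ$, each $f_t$ is $\mu_X$-strongly convex in $x$ and $\mu_Y$-strongly concave in $y$. We put $\mu=\min(\mu_X,\mu_Y)>0$.
\end{assumption}
\begin{assumption}[Lipschitz Gradient]\label{as:smooth}
Almost surely, $\nabla F_t(\cdot,\xi)$ is $\ell$-Lipschitz on $\mathbb{R}^{d_X+d_Y}$. At the starting point, $\norm{\nabla f_t(z_1)}\le B$ for all $t$.
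\end{assumption}
\begin{assumption}[Stochastic Oracles]
For all $t$ and $z$, $\E\nabla F_t(z,\xi)=\nabla f_t(z)$ and $\E\norm{\nabla_{x[y]}F_t(z,\xi)-\nabla_{x[y]}f_t(z)}^2\le\sigma^2$.
\end{assumption}

\begin{remark}\label{rem:hyp}
In place of Assumption~\ref{as:smooth}, Theorem~3.1 of~\cite{RCBM19} assumes that $F_t$ is $L$-Lipschitz and $L_G$-smooth in each block, with third derivatives bounded by $L_H$. Taylor's formula for $\nabla_xF_t$ along a unit step in $y$ then gives $\norm{\nabla^2_{xy}F_t}\le 2L+L_H/2$. So Assumption~\ref{as:smooth} holds with $\ell=L_G+2L+L_H/2$ and $B=\sqrt2L$. (The Frank-Wolfe theorems there involve the cross Lipschitz constants directly.) Since $\norm{\nabla_{x[y]}F_t}\le L$, one may also take $\sigma\le L$ under those hypotheses.
\end{remark}

We recall some elementary facts. Let $h$ be an average of some of the $f_t$. It has a unique saddle point $z^*$, a value $\val h=h(z^*)$, and a duality gap
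\[
\Gamma_h(z)=\max_{y'\in\cY}h(x,y')-\min_{x'\in\cX}h(x',y).
\]
The strong convexity and strong concavity inequalities at $z$ add up to
\begin{equation}\label{eq:sc}
h(x,y')-h(x',y)\le\ip{G_h(z),z-z'}-\tfrac\mu2\norm{z-z'}^2 .
\end{equation}
Exchanging $z$ and $z'$ and adding shows that $G_h$ is strongly monotone: $\ip{G_h(z)-G_h(z'),z-z'}\ge\mu\norm{z-z'}^2$. Also,
\begin{equation}\label{eq:gap}
|h(z)-\val h|\le\Gamma_h(z),\qquad \tfrac\mu2\norm{z-z^*}^2\le\Gamma_h(z)\le\tfrac1{2\mu}\norm{G_h(z)}^2 .
\end{equation}
The first inequality holds because $h(z)$ and $\val h$ both lie between the two terms defining $\Gamma_h(z)$. The second is the quadratic growth of $h(\cdot,y^*)$ and $-h(x^*,\cdot)$ at their minimizers. The third follows by maximizing~\eqref{eq:sc} over $z'$.

\section{Algorithms for Nonstationary Saddle-Point Optimization}
We recall the algorithms of~\cite{RCBM19} and analyze a single step of each. In round $t$ they act on $h=\frac1n\sum_{i\in I}f_i$, where $n=|I|$. The static versions take $I=\{1,\dots,t\}$ and the dynamic versions take $I=\{t\}$. In this section $G=G_h$.

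\subsection{Gradient Estimator}\label{sec:est}
The first-order estimator averages $m$ samples of $\nabla F_i(z,\xi)$ for each $i\in I$. The $x$-block of the zeroth-order estimator averages, for each $i\in I$, $m^X$ samples of
\begin{equation}\label{eq:zo}
\frac{F_i(x+\nu_Xu,y,\xi)-F_i(x,y,\xi)}{\nu_X}\,u,\qquad u\sim N(0,I_{d_X}),
\end{equation}
and the $y$-block is analogous. All samples are fresh and independent. Changing the sign of the $y$-block gives an estimate $\bar G(z)$ of $G(z)$. We say that it has \emph{accuracy} $(\epsilon,\lambda)$ if
\[
m\ge\frac1{\epsilon^2}\quad\text{(first order)},\qquad
m^{X[Y]}\ge\frac{d_{X[Y]}+5}{\epsilon^2},\quad \nu_{X[Y]}\le\frac{\lambda}{(d_{X[Y]}+3)^{3/2}}\quad\text{(zeroth order)}.
\]
In the first-order case one may take $\lambda=0$. Batch sizes are always rounded up.

\begin{lemma}\label{lem:est}
Let $z$ be independent of the samples, with $\rms{\nabla f_i(z)}\le K$ for all $i\in I$. Then
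\[
\rms{\bar G(z)-G(z)}\le\Delta:=\frac{\epsilon(K+2\sigma)}{\sqrt n}+\ell\lambda .
\]
\end{lemma}
\begin{proof}
The first-order estimator has mean squared error at most $2\sigma^2/(nm)$. In the zeroth-order case, \eqref{eq:zo} equals $uu^\top\nabla_xF_i(z,\xi)$ plus a remainder of norm at most $\ell\nu_X\norm{u}^3/2$. In dimension $d$,
\[
\E\norm{u}^6=d(d+2)(d+4)\le(d+3)^3,\qquad \E\norm{uu^\top v}^2=(d+2)\norm{v}^2 .
\]
So the averaged remainders contribute at most $\ell\lambda/2$ per block in $L^2$. Given $z$, the main terms are independent, with means $\nabla_xf_i(z)$ and second moments at most $(d_X+2)(\norm{\nabla_xf_i(z)}^2+\sigma^2)$. Over both blocks, their average therefore has mean squared error at most $\epsilon^2(K^2+2\sigma^2)/n$.
\end{proof}

\subsection{Extragradient Algorithm}\label{sec:eg}
Here $\cZ=\mathbb{R}^{d_X+d_Y}$. One step takes $z=z_t$ to $z^+=z_{t+1}$ by
\[
z'=z-\eta\bar G(z),\qquad z^+=z-\eta\bar G(z').
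\]
We treat it as a perturbed gradient step. Put $\rho=\mu\eta/2$ and suppose that
\begin{equation}\label{eq:small}
2\epsilon\ell+3\eta\ell^2\le\mu/2 .
\end{equation}
Since $\mu\le\ell$, this implies $2\epsilon+3\eta\ell\le1/2$ and $\rho<1$.

\begin{lemma}\label{lem:eg}
Assume~\eqref{eq:small}. Let $z,K,\Delta$ be as in Lemma~\ref{lem:est}, and let $r=\rms{G(z)}$. Then:
\begin{enumerate}[label=(\alph*)]
\item $\rms{z^+-z}\le2\eta(r+\Delta)$.
\item $\rms{G(z^+)}\le(1-\rho)r+2\eta\ell\Delta$.
\item If $p$ is a deterministic point with $\norm{\nabla f_i(p)}\le b$ for all $i\in I$, then
\[
\rms{z^+-p}\le(1-\rho)\rms{z-p}+2\eta(b+2\epsilon\sigma+\ell\lambda).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Phi(z)=z-\eta G(z)$. Expanding the square and using strong monotonicity shows that $\Phi$ is Lipschitz with constant $\sqrt{1-2\mu\eta+\eta^2\ell^2}\le q:=1-\mu\eta+\eta^2\ell^2$. Write
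\[
z^+=\Phi(z)-\eta e,\qquad e=\bar G(z')-G(z).
\]
We have $\zeta:=\rms{z'-z}\le\eta(r+\Delta)$, and Lemma~\ref{lem:est} applies at $z'$ with $K+\ell\zeta$ in place of $K$. Hence
\[
\rms{e}\le(\Delta+\epsilon\ell\zeta)+\ell\zeta\le2\eta\ell r+2\Delta .
\]
Part (a) follows from $\rms{z^+-z}\le\eta(r+\rms{e})$.

For (b), note that $\eta\norm{G(\Phi(z))}=\norm{\Phi(z)-\Phi(\Phi(z))}\le q\norm{z-\Phi(z)}=q\eta\norm{G(z)}$. So
\[
\rms{G(z^+)}\le qr+\eta\ell\rms{e}\le(1-\mu\eta+3\eta^2\ell^2)r+2\eta\ell\Delta .
\]

For (c), let $\tau=\rms{z-p}$. We may take $K=b+\ell\tau$, and $r\le K$. So
\[
\rms{z^+-p}\le q\tau+\eta b+\eta\rms{e}\le q\tau+\eta b+2\eta(\eta\ell+\epsilon)(b+\ell\tau)+2\eta(2\epsilon\sigma+\ell\lambda).
\]
By~\eqref{eq:small}, the coefficients of $r$ and $\tau$ in the last two displays are at most $1-\rho$, and that of $b$ is at most $2\eta$.
\end{proof}

\subsection{Frank-Wolfe Algorithm}
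This subsection is not needed for the main theorem. Let $\cX,\cY$ be compact, with diameters $D_\cX,D_\cY$. Then $\cZ$ has diameter $D=(D_\cX^2+D_\cY^2)^{1/2}$, and on $\cZ$ we have $\norm{\nabla f_t}\le K:=B+\ell D$ and $\Gamma_{f_t}\le KD$. A step of size $\gamma\in(0,1]$ is
\[
s\in\argmin_{v\in\cZ}\ip{\bar G(z),v},\qquad z^+=z+\gamma(s-z).
\]
Let $L_{XY}$ be a Lipschitz constant of all $\nabla_xf_t$ in $y$, and $L_{YX}$ one of all $\nabla_yf_t$ in $x$. The next assumption is the condition $C_0\ge0$ of~\cite{RCBM19}. We read it as holding in every round, and we take $\delta_\mu$, which is misprinted there, from~\cite{GJL17}.

\begin{assumption}[Weak Coupling]\label{as:fw}
In every round, the two components of the saddle point of $h$ are at distance at least $\delta_\cX>0$ and $\delta_\cY>0$ from the boundaries of $\cX$ and $\cY$. With $\delta_\mu=\min(\mu_X\delta_\cX^2,\mu_Y\delta_\cY^2)^{1/2}$,
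\[
C_0:=1-\frac{\sqrt2}{\delta_\mu}\max\Big\{\frac{D_\cX L_{XY}}{\sqrt{\mu_Y}},\frac{D_\cY L_{YX}}{\sqrt{\mu_X}}\Big\}\ge0 .
\]
\end{assumption}

\begin{lemma}\label{lem:fw}
Under Assumption~\ref{as:fw},
\[
(1+\gamma/4)\,\Gamma_h(z^+)\le\Gamma_h(z)+\gamma D\norm{\bar G(z)-G(z)}+\gamma^2(\ell D^2+KD).
\]
\end{lemma}
\begin{proof}
Let $a=(a_x,a_y)=G(z^+)$ and $g=\max_{v\in\cZ}\ip{a,z^+-v}$. By~\eqref{eq:sc}, $g\ge\Gamma_h(z^+)$ and $\ip{a,z^+-z^*}\ge0$. Letting $v$ range over the product of the balls of radii $\delta_\cX,\delta_\cY$ around $x^*,y^*$ thus gives $g\ge\delta_\cX\norm{a_x}+\delta_\cY\norm{a_y}$.

Let $\hat x$ minimize $h(\cdot,y^+)$ and let $\hat y$ maximize $h(x^+,\cdot)$. Strong convexity and optimality give $\mu_X\norm{x^+-\hat x}^2\le\ip{a_x,x^+-\hat x}$. So $\norm{x^+-\hat x}\le\norm{a_x}/\mu_X$, and likewise $\norm{y^+-\hat y}\le\norm{a_y}/\mu_Y$. Since $\Gamma_h(z)\ge h(x,\hat y)-h(\hat x,y)$, convexity and concavity give
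\begin{align*}
\Gamma_h(z^+)-\Gamma_h(z)&\le\ip{\nabla_xh(x^+,\hat y),x^+-x}-\ip{\nabla_yh(\hat x,y^+),y^+-y}\\
&\le\gamma\ip{a,s-z}+\gamma\Big(\frac{D_\cX L_{XY}}{\mu_Y}\norm{a_y}+\frac{D_\cY L_{YX}}{\mu_X}\norm{a_x}\Big)
\le\gamma\ip{a,s-z}+\frac{\gamma g}{\sqrt2},
\end{align*}
where the last step uses $C_0\ge0$. If $v$ attains $g$, then $\ip{\bar G(z),s-v}\le0$, and so
\[
\ip{a,s-z}=\ip{a,s-v}-g+\ip{a,z^+-z}\le D\norm{a-\bar G(z)}-g+\gamma KD .
\]
Now use $\norm{a-G(z)}\le\gamma\ell D$ and $(1-1/\sqrt2)g\ge\Gamma_h(z^+)/4$.
\end{proof}

\section{Static Regret Bounds}
In this section both algorithms act on $h=\cJ_t$ in round $t$.

\begin{definition}[\cite{RWX18,RCBM19}]
The static saddle-point regret is
\[
\Reg_{SSP}=\E\Big|\sum_{t=1}^Tf_t(z_t)-T\val\cJ_T\Big| .
\]
\end{definition}

\subsection{Static Regret Bounds for the Extragradient Method}\label{sec:egstat}

\begin{theorem}\label{th:egstat}
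Run the extragradient method with step size $\eta$ and accuracy $(\epsilon,\lambda)$. If~\eqref{eq:small} holds and $\mu\eta T\ge1$, then
\begin{equation}\label{eq:main}
\Reg_{SSP}=\cO\Big((1+\epsilon\sigma+\lambda)^2\,\frac{\log T}{\eta}+\eta\epsilon^2(1+\sigma^2)T+\eta\lambda^2T^2\Big).
\end{equation}
In particular, let $\eta=4T^{-1/4}/\mu$. For $T\ge T_0(\mu,\ell)$ the following hold.
\begin{enumerate}[label=(\alph*)]
\item With the zeroth-order oracle, $m^{X[Y]}=(d_{X[Y]}+5)/\eta^2$ and $\nu_{X[Y]}=\eta^2(d_{X[Y]}+3)^{-3/2}$ give
\[
\Reg_{SSP}=\cO(\sigma^2T^{1/4}+T^{3/4})\quad\text{using }\cO((d_X+d_Y)T^{5/2})\text{ calls}.
\]
The choice $m^{X[Y]}=(d_{X[Y]}+5)/\eta^4$ and $\nu_{X[Y]}=\eta^4(d_{X[Y]}+3)^{-3/2}$ gives
\[
\Reg_{SSP}=\cO(\sigma^2T^{-1/4}+T^{1/4}\log T)\quad\text{using }\cO((d_X+d_Y)T^{3})\text{ calls}.
\]
\item With the first-order oracle, $m=\eta^{-2}$ gives $\Reg_{SSP}=\cO(\sigma^2T^{1/4}+T^{1/4}\log T)$, and $m=\eta^{-4}$ gives $\Reg_{SSP}=\cO(\sigma^2T^{-1/4}+T^{1/4}\log T)$.
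\end{enumerate}
\end{theorem}

\begin{remark}
These are the four parameter choices of~\cite[Theorem~3.1]{RCBM19}. In each part, the bounds stated there are $\cO((\sigma+1)T^{3/4})$ for the first choice and $\cO(\sigma T^{1/2}+T^{3/4})$ for the second. All four follow from ours, since under the hypotheses of that theorem we may take $\sigma^2\le L\sigma$ (Remark~\ref{rem:hyp}). Under our hypotheses alone they follow once $T\ge\sigma^2$.
\end{remark}

We first bound the gradient of $\cJ_t$ at $z_t$, and then sum by parts. Put
\[
K=B+\frac{4\ell}{\mu}(B+2\epsilon\sigma+\ell\lambda),\qquad
\Delta_t=\frac{\epsilon(K+2\sigma)}{\sqrt t}+\ell\lambda,\qquad
r_t=\rms{\nabla\cJ_t(z_t)} .
\]

\begin{lemma}\label{lem:res}
Assume~\eqref{eq:small}. Then $\rms{\nabla f_i(z_t)}\le K$ for all $i$ and $t$, and
\[
r_t+\Delta_t\le\bar r_t:=\frac{2K}{\mu\eta t}+\frac{5\ell}{\mu}\Delta_t .
\]
\end{lemma}
\begin{proof}
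By induction, Lemma~\ref{lem:eg}(c) with $p=z_1$ and $b=B$ gives $\rms{z_t-z_1}\le\frac4\mu(B+2\epsilon\sigma+\ell\lambda)$. This proves the first claim. Since $(t+1)\cJ_{t+1}=t\cJ_t+f_{t+1}$, Lemma~\ref{lem:eg}(b) gives
\[
(t+1)r_{t+1}\le(1-\rho)\,tr_t+2\eta\ell\,t\Delta_t+K .
\]
As $r_1\le K$ and $t\Delta_t$ is nondecreasing, induction yields $tr_t\le(K+2\eta\ell\,t\Delta_t)/\rho$. Divide by $t$ and add $\Delta_t\le(\ell/\mu)\Delta_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:egstat}]
Substituting $f_t=t\cJ_t-(t-1)\cJ_{t-1}$ and regrouping,
\begin{equation}\label{eq:abel}
\sum_{t=1}^Tf_t(z_t)-T\val\cJ_T=\sum_{t=1}^{T-1}t\big(\cJ_t(z_t)-\cJ_t(z_{t+1})\big)+T\big(\cJ_T(z_T)-\val\cJ_T\big).
\end{equation}
Lemmas~\ref{lem:eg}(a) and~\ref{lem:res} give $\rms{z_{t+1}-z_t}\le2\eta\bar r_t$. By smoothness and the Cauchy--Schwarz inequality,
\[
\E|\cJ_t(z_t)-\cJ_t(z_{t+1})|\le\bar r_t\cdot2\eta\bar r_t+\tfrac\ell2(2\eta\bar r_t)^2\le3\eta\bar r_t^2 .
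\]
By~\eqref{eq:gap}, the last term of~\eqref{eq:abel} has expected absolute value at most $T\bar r_T^2/(2\mu)$. This is at most $\eta\sum_{t\le T}t\bar r_t^2$, because $\mu\eta T\ge1$ and $\bar r_t$ is nonincreasing. Therefore
\[
\Reg_{SSP}\le4\eta\sum_{t=1}^Tt\,\bar r_t^2,\qquad\text{where}\qquad
\bar r_t=\cO\Big(\frac{1+\epsilon\sigma+\lambda}{\eta t}+\frac{\epsilon(1+\sigma)}{\sqrt t}+\lambda\Big),
\]
and~\eqref{eq:main} follows.

The four choices have $(\epsilon,\lambda)=(\eta,\eta^2)$, $(\eta^2,\eta^4)$, $(\eta,0)$ and $(\eta^2,0)$. Each satisfies~\eqref{eq:small} for $T\ge T_0(\mu,\ell)$, and $\mu\eta T=4T^{3/4}\ge1$. Substituting in~\eqref{eq:main} gives the stated rates. The number of function evaluations is at most $4\sum_tt(m^X+m^Y)=\cO((d_X+d_Y)T^2/\epsilon^2)$.
\end{proof}

\subsection{Static Regret Bounds for the Frank-Wolfe Method}

\begin{theorem}\label{th:fwstat}
Under Assumption~\ref{as:fw}, run the Frank-Wolfe method with $\gamma_t=1/\sqrt t$ and accuracy $(1,\sqrt{2/t})$ in round $t$. With either oracle, $\Reg_{SSP}=\cO(\sqrt{1+\sigma}\;T^{3/4})$.
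\end{theorem}

\begin{remark}
This covers the smoothing radii and the batches $m_t=t$ and $m_t^{X[Y]}=2(d_{X[Y]}+5)t$ of~\cite[Theorem~3.2]{RCBM19}, where the bound is $\cO((1+\sigma)T^{3/4})$. The count of $\cO((d_X+d_Y)T^2)$ calls stated there is attained with $m_t^{X[Y]}=d_{X[Y]}+5$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:fwstat}]
Let $S_t=t\cJ_t$, $S_0=0$ and $P_t=\E\,\Gamma_{S_t}(z_{t+1})$. The gap $\Gamma_h$ is subadditive and positively homogeneous in $h$, so $\E\,\Gamma_{S_t}(z_t)\le P_{t-1}+KD$. By Lemma~\ref{lem:est} with $n=t$, the estimation error is $\cO((1+\sigma)/\sqrt t)$. Multiplying Lemma~\ref{lem:fw} by $t$ thus gives
\[
\Big(1+\frac1{4\sqrt t}\Big)P_t\le P_{t-1}+c,\qquad c=\cO(1+\sigma),
\]
and $P_t\le4c\sqrt t$ by induction. Let $w_t=(u_t,v_t)$ be the saddle point of $S_t$, with $w_0=z_1$. By~\eqref{eq:gap}, both $\E\norm{z_t-w_t}^2$ and $\E\norm{z_t-w_{t-1}}^2$ are $\cO((1+\sigma)/\sqrt t)$.

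We finish with the inequality at the core of~\cite[Lemma~1]{RWX18}. The saddle-point property gives $\val S_t\le S_t(u_{t-1},v_t)\le\val S_{t-1}+f_t(u_{t-1},v_t)$. Together with the symmetric bound,
\[
f_t(u_t,v_{t-1})\le\val S_t-\val S_{t-1}\le f_t(u_{t-1},v_t).
\]
Both ends differ from $f_t(z_t)$ by at most $K(\norm{z_t-w_t}+\norm{z_t-w_{t-1}})$, whose mean is $\cO(\sqrt{1+\sigma}\,t^{-1/4})$. Sum over $t$.
\end{proof}

\section{Dynamic Regret Bounds}
Now both algorithms act on $h=f_t$ in round $t$. Let $z_t^*$ be the saddle point of $f_t$.

\begin{definition}[\cite{RCBM19}]
The path regret and the merit regret are
\[
\Reg_{DSPP}=\sum_{t=1}^T\E\norm{z_t-z_t^*}^2,\qquad
\Reg_{DSPM}=\sum_{t=1}^T\E\big(f_t(z_t)-\val f_t\big)^2 .
\]
We write $V_T$ and $W_T$ for upper bounds on $\sum_{t<T}\norm{z_{t+1}^*-z_t^*}^2$ and $\sum_{t<T}\sup_\cZ|f_{t+1}-f_t|$.
\end{definition}

\subsection{Dynamic Regret Bounds for the Extragradient Method}

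\begin{theorem}\label{th:egdyn}
Under~\eqref{eq:small}, with either oracle, the extragradient method satisfies
\[
\Reg_{DSPP}\le\frac{8(\norm{z_1-z_1^*}^2+V_T)}{\mu^2\eta^2}+\frac{32\,T(2\epsilon\sigma+\ell\lambda)^2}{\mu^2}.
\]
The zeroth-order version makes $\cO((d_X+d_Y)T/\epsilon^2)$ calls with the smallest admissible batches.
\end{theorem}
\begin{proof}
Let $\tau_t=\rms{z_t-z_t^*}$. Lemma~\ref{lem:eg}(c) with $p=z_t^*$ and $b=0$ gives
\[
\tau_{t+1}\le(1-\rho)\tau_t+\norm{z_{t+1}^*-z_t^*}+2\eta(2\epsilon\sigma+\ell\lambda).
\]
The triangle inequality in $\mathbb{R}^T$ yields $\rho\sqrt{\Reg_{DSPP}}\le\sqrt{\tau_1^2+V_T}+2\eta(2\epsilon\sigma+\ell\lambda)\sqrt T$. Square both sides.
\end{proof}

\begin{remark}\label{rem:egdyn}
Theorem~4.1 of~\cite{RCBM19} takes $\eta=4\theta/\mu$ with $\theta=T^{-\alpha}V_T^\beta\le1$, and accuracy $(\eta^k,\eta^{2k})$ with $k=1$ or $2$. Since $\norm{z_1-z_1^*}\le B/\mu$, our bound becomes
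\[
\cO\big(\sigma^2T\theta^{2k}+V_T\theta^{-2}+\theta^{-2}+T\theta^{4k}\big).
\]
The first two terms are the printed bound. The third comes from the starting point and is absorbed when $V_T\ge1$. The fourth occurs only in the zeroth-order case. It is absorbed when $\sigma\ge\theta^k$, and for every $\sigma$ under the tuning $\alpha=\beta=1/(2k+2)$ recommended there.

We assume smoothness, which that theorem omits but its proof uses. Through~\eqref{eq:small}, we also need $\theta$ to be below a constant. Some such restriction is necessary: for $f_t=\mu(x^2-y^2)/2$ and $\theta=1$, each noiseless step multiplies the iterate by $13$.
\end{remark}

\subsection{Dynamic Regret Bounds for the Frank-Wolfe Method}

\begin{theorem}\label{th:fwdyn}
Let Assumption~\ref{as:fw} hold and let $\max(1,W_T)\le U\le T$. Run the Frank-Wolfe method with $\gamma=\sqrt{U/T}$ and accuracy $(T^{-1/2},T^{-1/2})$. With either oracle,
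\[
\Reg_{DSPM}=\cO\big(\sqrt{TU}+\sigma\sqrt T\big)=\cO\big(\sqrt{TU}\,(1+\sigma^2/U)\big).
\]
The zeroth-order version makes $\cO((d_X+d_Y)T^2)$ calls with the smallest admissible batches.
\end{theorem}
\begin{proof}
Let $Q_t=\E\,\Gamma_{f_t}(z_t)$. Since $\Gamma_{f_{t+1}}\le\Gamma_{f_t}+2\sup_\cZ|f_{t+1}-f_t|$, Lemmas~\ref{lem:est} and~\ref{lem:fw} give
\[
(1+\gamma/4)Q_{t+1}\le Q_t+3\sup_\cZ|f_{t+1}-f_t|+\cO\big(\gamma(1+\sigma)/\sqrt T+\gamma^2\big).
\]
Summing and using $Q_1\le KD$,
\[
\sum_{t=1}^TQ_t=\cO\big((1+W_T)/\gamma+(1+\sigma)\sqrt T+\gamma T\big)=\cO\big(\sqrt{TU}+\sigma\sqrt T\big).
\]
By~\eqref{eq:gap}, $(f_t-\val f_t)^2\le\Gamma_{f_t}^2\le KD\,\Gamma_{f_t}$, which gives the first bound. The second follows from $2\sigma\le\sqrt U+\sigma^2/\sqrt U$.
\end{proof}

\begin{remark}\label{rem:fwdyn}
Theorem~4.2 of~\cite{RCBM19} is the case $U=\max(2W_T,V_T)$, stated without the restriction $1\le U\le T$. The upper limit is needed for $\gamma\le1$. Some lower limit is needed too: for $\sigma=0$ the printed bound vanishes as $U\to0$, whereas the loss in the first round does not. Our proof needs no control of $V_T$.
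\end{remark}

\section{Discussion}
The static proofs are short because the gradient norm and the duality gap are subadditive in the payoff function. A new payoff costs one triangle inequality, and the movement of the saddle points never has to be estimated.

The bound~\eqref{eq:main} also shows that the exponent $3/4$ is not inherent in the extragradient method. The choice $\eta=\mu/(12\ell^2)$, $\epsilon=T^{-1/2}$, $\lambda=T^{-1}$ gives $\Reg_{SSP}=\cO(\log T+\sigma^2)$ for large $T$, with either oracle. This is the order obtained in~\cite{RWX18} by solving a saddle-point problem exactly in every round. We do not know whether one Frank-Wolfe step per round can achieve the same.

\end{document}
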